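\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\emph{Proof}: }
\newcommand{\eop}{\hfill$\square$\smallskip}

\begin{document}

\title{Sparsity beyond Trees: Sharp Thresholds for Loss Localisation in Consistently Routed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the sparsest explanation of a single set of path loss rates is the true one. The topology, the monitors and the number of paths are arbitrary. We assume only that two paths which separate do not rejoin, as under symmetric shortest path routing. Suppose that $K$ of the $n$ logical links are lossy, with uniformly random locations and continuously distributed loss rates. We prove that in every such network the true solution is the unique sparsest one with probability $1-O(K^3/n)$. When $K=o(n^{1/2})$, with high probability every sparsest solution is exact on all but $o(K)$ links. The exponents $1/3$ and $1/2$ are both optimal, already for two sources. Although $\ell_1$ minimisation can fail at $K=2$, a polynomial time algorithm reaches both thresholds from high precision data. For noisy data, polynomially many probes suffice if every path has at most $n^{-\varepsilon}$ lossy links in expectation, and need not suffice if a path has $\omega(\log n)$.
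\end{abstract}

\section{Introduction}

An operator who sees loss on end-to-end paths wants to know which links, or \emph{hotspots}, are responsible. After taking logarithms, path and link losses obey a linear system $y=Ax$ whose matrix is dictated by the routing. The system usually has many solutions, and the standard remedy is to report one with the fewest lossy links. When can that report be trusted?

Arya and Veitch \cite{av} answered this question for paths forming a tree. They also showed that in any network a branch node of small degree rules out a useful worst case guarantee: two hotspots at a binary branch point already have a rival explanation. Yet in their experiments on trees, randomly placed hotspots were usually identified well beyond this limit. They left general graphs to future work.

On a tree, every ambiguity can be traced to a branch node, so it suffices that hotspots be apart. This reasoning breaks down once there are two sources. Links far from each other can then imitate other links, and $n$ links may be observed through only $2\sqrt n$ paths. We show that sparsity nevertheless identifies polynomially many random hotspots in \emph{every} network with consistent routing, meaning that paths do not separate and rejoin. No expansion, degree, path length or incoherence condition is needed. Table~\ref{tab} compares the two settings. Our contributions are as follows.

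\begin{table*}[t]
\centering
\begin{tabular}{|l||l|l|}
\hline
 & \textbf{Single tree} (from \cite{av}) & \textbf{Any consistent routing}\\ \hline\hline
Source of ambiguity & one branch node & links anywhere in the network\\ \hline
Uniqueness & all hotspots if $K=o(n^{1/2})$ & all if $K=o(n^{1/3})$, almost all if $K=o(n^{1/2})$; both sharp\\ \hline
$\ell_1$ minimiser & unique and sparsest & can be ambiguous for almost all placements at $K=2$\\ \hline
Noiseless recovery & single pass, linear time & integer relations, polynomial time\\ \hline
\end{tabular}
\caption{Results for $K$ random hotspots among $n$ links. The uniqueness statements hold with probability tending to one.}
\label{tab}
\end{table*}

\noindent\textbf{Uniqueness (when the sparsest solution is right):}
With probability $1-O(K^3/n)$ the true loss vector is the only sparsest solution. If $K=o(\sqrt n)$, then with high probability every sparsest solution errs on only $o(K)$ links (Theorem~\ref{main}). The constants do not depend on the network.

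\noindent\textbf{Sharpness (when it is wrong):}
One family of shortest path networks with two sources shows that neither range of $K$ can be enlarged (Theorem~\ref{sharp}). A second tree can thus lower the uniqueness exponent from $1/2$ to $1/3$, and no number of further trees can lower it again.

\noindent\textbf{Recovery (how to find it):}
A polynomial time algorithm attains both thresholds given $O(K^2\log K)$ bits of each path loss (Theorem~\ref{exact}). Some networks require $\Omega(K)$ bits.

\noindent\textbf{Noise (how many probes are needed):}
Let paths have at most $h$ links. For fixed $\varepsilon>0$ and $Kh/n\le n^{-\varepsilon}$, polynomial time and $O(K^{O(1/\varepsilon)}\log n)$ probes per path suffice (Corollary~\ref{probes}). If $Kh/n=\omega(\log n)$, there are networks where no polynomial number of probes suffices (Theorem~\ref{comb}).

Section~\ref{related} reviews earlier work and Section~\ref{model} sets up the problem. Section~\ref{reg} proves the noiseless results and Section~\ref{noise} the noisy ones. Section~\ref{comp} compares our approach with other regularisers.

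\section{Related Work}\label{related}

Sparsity has long been used to locate lossy links, through $\ell_1$ minimisation \cite{pqw,netquest} or smallest failure sets \cite{duffield}. Recovery guarantees on graphs mostly take one of two forms. In the first the paths are designed. For instance, $O(K\log n)$ random walks suffice in a well connected graph \cite{xmt}; see also \cite{frantic}. In the second the paths are given, and a condition such as expansion \cite{fr} or Boolean identifiability \cite{ma} must be checked. Such conditions cover all placements, so they can fail at $K=2$. Bartolini et al.\ \cite{bart} bound the number of identifiable nodes under consistent routing, using a consecutive ones property on which we also rely.

Nguyen and Thiran \cite{nt} obtain a guarantee for general topologies from richer data. Under a routing assumption like ours, they show that path covariances over many measurement intervals determine the link variances. We use a single vector of mean losses.

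In compressed sensing, random supports are known to improve on worst case bounds for incoherent matrices \cite{tropp}, and Lemma~\ref{generic} below is a standard argument from that literature. Routing matrices can have coherence arbitrarily close to one. Our moment calculation follows the martingale approach to Bonami's inequality \cite{bonami}. Our use of lattice reduction follows its use for subset sum \cite{lo} and noiseless regression \cite{gkz}. The new ingredients are two bounds on the number of linear dependencies in a routing matrix (Lemmas~\ref{tri} and~\ref{circ}).

The closest work is \cite{av}. There the true solution on a tree is shown to be uniquely sparsest if each internal node of degree $g$ meets at most $g-2$ lossy links. By a union bound, $K$ random hotspots satisfy this with probability at least $1-2K^2/n$. We know of no earlier guarantee of this kind that holds for all consistent routings.

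\section{The Noiseless Problem in a General Network}\label{model}

\subsection{Model Definition}

\noindent\textbf{Network model.}\quad
We are given $m$ simple paths in a directed or undirected graph. The routing is \emph{consistent} if the links common to any two paths, when there are any, form a single subpath of both. Unique shortest paths are consistent in acyclic digraphs. They are also consistent under symmetric weights, whether or not the two directions of an edge count as separate links. We assume consistency unless stated otherwise.

Let $P_e$ be the set of paths through link $e$. Links with $P_e=\emptyset$ are discarded. Links with the same $P_e$ cannot be told apart, so we merge them into one \emph{logical link}, represented by any one of them. From now on `link' means logical link, and there are $n$ of them. The $m\times n$ matrix $A$ has as column $a_e$ the indicator of $P_e$. Its columns are distinct and nonzero, and we may assume its rows are distinct. We write $A_S$ for the columns in a set $S$.

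Consistency has three immediate consequences.

\begin{itemize}
\item[(F1)] If some path contains $e,g,f$ in this order, then $P_e\cap P_f\subseteq P_g$.
\item[(F2)] A link $e$ has two \emph{sides}, one for each end node. Another link lies on the same side of $e$ on all paths containing both.
\item[(F3)] The members of $S$ on a path are determined by the two outermost ones (cf.\ \cite{disc}). Hence $A_S$ has at most $2|S|^2$ distinct rows when $S\neq\emptyset$, and $m\le n^2$.
\end{itemize}

\noindent\textbf{Loss model.}\quad
As in \cite{av}, links drop probes independently, and the \emph{loss} of a link or path is minus the logarithm of its passage probability. Link losses $x$ and path losses $y$ then satisfy
\begin{equation}\label{sys}
y=Ax,\qquad x\ge0 .
\end{equation}
The hotspot set $S$ is a uniformly random set of $K\ge1$ links. The values $x_e$, $e\in S$, are drawn independently from a density on $(0,1]$ bounded by $\phi$. All other $x_e$ are zero. This includes the model used in the experiments of \cite{av}.

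\subsection{The Set of Sparsest Solutions}

A \emph{circuit} is a minimal set of links whose columns are linearly dependent. Let $V$ be the real span of $A_S$, and define
\begin{align*}
\Lambda&=\{e: a_e\in V\},\\
U&=\{e: e \text{ belongs to a circuit contained in }\Lambda\}.
\end{align*}
We call the links of $\Lambda$ \emph{candidates} and those of $U$ \emph{uncertain}. Every hotspot is a candidate. Conversely, every candidate outside $U$ is a hotspot, because $A_S$ spans $V$.

\begin{lemma}\label{generic}
With probability one, every sparsest solution of (\ref{sys}) agrees with $x$ on all links outside $U$. In particular, if $U=\emptyset$ then $x$ is the unique sparsest solution.
\end{lemma}

\pf Fix $S$. If the span of $A_{S'}$ does not contain $V$, then the vectors $x_S$ for which $y$ lies in that span form a proper subspace of $\R^S$. There are finitely many $S'$, so almost surely the columns used by any solution span a space containing $V$. By Carath\'eodory's theorem some nonnegative solution uses at most $\dim V$ columns. The columns of a sparsest solution $z$ therefore span exactly $V$, and $z-x$ is a null vector supported in $\Lambda$. Each link in its support belongs to a circuit within that support, and hence to $U$. \eop

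\section{Regularising by Sparsity in a General Network}\label{reg}

Our main result says that few links are uncertain.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every consistent routing with $n$ links and all $1\le u\le K\le n$,
\[
\Pr\big(|U|\ge u\big)\le \frac{CK^3}{u\,n}.
\]
\end{theorem}

With $u=1$, Lemma~\ref{generic} shows that $x$ is the unique sparsest solution with probability at least $1-CK^3/n$. With $u=\lceil\theta K\rceil$ and $0<\theta\le1$, every sparsest solution differs from $x$ on fewer than $\theta K$ links with probability at least $1-CK^2/(\theta n)$.

We prove the theorem by counting circuits over the field $\F$. Columns independent over $\F$ are independent over $\R$, since a minor that is nonzero modulo $3$ is nonzero. Let $\nu_r$ be the number of circuits of size $r$ over $\F$. The columns are distinct nonzero $0/1$ vectors, so $\nu_1=\nu_2=0$.

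\subsection{Local Ambiguity}

Three distinct $0/1$ vectors cannot sum to zero modulo $3$. A circuit of size three therefore has the form $a_f+a_g-a_e\equiv0$. The entries on the left lie between $-1$ and $2$, so they vanish over the integers. Thus $P_e$ is the disjoint union of $P_f$ and $P_g$. We call this a \emph{split} with \emph{trunk} $e$ and \emph{branches} $f,g$.

On a tree the splits are the binary branch nodes. In a general network one link can be the trunk of many splits, with one branch upstream and the other downstream. Their total number is still linear.

\begin{lemma}\label{tri}
Every consistent routing has $\nu_3\le5n$.
\end{lemma}

\pf Fix $e$ and one side of it, and consider the links $f$ on that side with $P_f\subset P_e$. Any two of their path sets are nested or disjoint. Indeed, if $f,f'$ share a path, with $f$ nearer to $e$, then (F1) gives $P_{f'}=P_e\cap P_{f'}\subseteq P_f$.

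Name the two sides of each link `front' and `back' arbitrarily. We count three kinds of split.

\emph{Case 1: both branches lie on one side of $e$.}
Suppose $\{f,g\}$ and $\{f',g'\}$ are two such pairs on the same side. The set $P_{f'}$ cannot meet both $P_f$ and $P_g$, as it would then contain both and equal $P_e$. The same holds for $P_{g'}$, so the two partitions coincide. This case gives at most $2n$ splits.

The remaining splits are \emph{two-sided}. Write $f$ for the front branch and $g$ for the back branch.

\emph{Case 2: no link $f'$ in front of $e$ has $P_f\subsetneq P_{f'}\subsetneq P_e$.}
Suppose $e$ has two such splits, $(f_1,g_1)$ and $(f_2,g_2)$. Then $P_{f_1}$ and $P_{f_2}$ are disjoint, so $P_{g_1}\cup P_{g_2}=P_e$. These last two sets are proper subsets of $P_e$, so they are not nested and must be disjoint. Hence $P_{g_1}=P_{f_2}$, that is, $g_1=f_2$. But these links lie on opposite sides of $e$. This case gives at most $n$ splits.

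\emph{Case 3: such a link $f'$ exists.}
We claim that there is no two-sided split with trunk $e^*$ and branches $g,f^*$ for which $e$ lies between $g$ and $e^*$.

Suppose there is, and take a path $j\in P_{f'}\setminus P_f$. Then $j\in P_g$, so $j$ contains $g,e,e^*$ and $f'$, with both $e^*$ and $f'$ in front of $e$. If $f'$ equals $e^*$ or lies between $e$ and $e^*$, then $P_g\subseteq P_e\cap P_{e^*}\subseteq P_{f'}$. This would give $P_{f'}=P_e$, which is false. The order on $j$ is therefore
\[
g,\ e,\ e^*,\ f'.
\]
By (F1), $P_f\subset P_{f'}\subseteq P_{e^*}$. It follows that $P_e\subsetneq P_{e^*}$ and $P_f\subseteq P_{f^*}$.

Any path in $P_f$ thus contains $e^*,f'$ and $f^*$, and both $f'$ and $f^*$ lie on the side of $e^*$ away from $g$. The path $j$ contains $e^*$ and $f'$ but not $f^*$, since $j\in P_g$. So $f^*$ is neither equal to $f'$ nor between $e^*$ and $f'$. Hence $f'$ lies between $e^*$ and $f^*$, and (F1) gives $P_{f^*}\subseteq P_{f'}\subset P_e$. Then $P_{e^*}=P_{f^*}\cup P_g\subseteq P_e$, a contradiction. This proves the claim.

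Now fix $g$ and a side of $g$. Among two-sided splits with branch $g$, the trunks on that side all lie along one path, and each determines its split. By the claim, only the farthest can give a Case 3 split with back branch $g$. This case gives at most $2n$ splits. \eop

\subsection{Global Ambiguity}

Larger circuits can be spread across the network, and we count them without classifying them. The starting point is that the links of any one path are nearly independent.

\begin{lemma}\label{two}
Any set of links on one path can be partitioned into two sets, each independent over $\F$.
\end{lemma}

\pf Let $e_1,\dots,e_k$ be any links on path $j$, listed in order. Every path meets this list in a consecutive run. The matrix with columns $a_{e_{i+1}}-a_{e_i}$, $1\le i<k$, therefore has at most two nonzero entries in each row. None of its columns is zero, so a row basis has a nonzero entry in every column. Its rank is thus at least $(k-1)/2$. These differences vanish in row $j$ while $a_{e_1}$ does not, so $a_{e_1},\dots,a_{e_k}$ have rank at least $(k+1)/2$.

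The covering theorem \cite{edmonds} states that a finite set of vectors can be partitioned into $t$ independent sets if every subset $X$ has $|X|\le t\cdot\mathrm{rank}(X)$. Apply it with $t=2$. \eop

\begin{lemma}\label{circ}
Every consistent routing has $\nu_r\le(8\sqrt n)^r$ for all $r\ge3$.
\end{lemma}

\pf Let $\xi$ be uniform on $\F^m$ and let $\zeta$ be a primitive complex cube root of unity. Put
\[
\psi_e=\zeta^{\xi\cdot a_e}+\zeta^{-\xi\cdot a_e}\in\{2,-1\},\qquad F=\sum_e\psi_e .
\]
Expanding the power shows that $\E F^r$ counts the sequences of $r$ signed columns whose sum is zero over $\F$. Each circuit of size $r$ supplies at least $r!$ of them. Writing $\|F\|_r=(\E|F|^r)^{1/r}$, we get
\begin{equation}\label{mom}
\nu_r\le \|F\|_r^r/r! .
\end{equation}

We use Rio's inequality \cite{rio}: for $r\ge2$, bounded real martingale differences $d_1,d_2,\dots$ satisfy
\begin{equation}\label{rio}
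\Big\|\sum_i d_i\Big\|_r^2\le(r-1)\sum_i\|d_i\|_r^2 .
\end{equation}
Let $E_j$ be the set of links whose highest numbered path is $j$, and let $d_j=\sum_{e\in E_j}\psi_e$. For $e\in E_j$, the quantity $\xi\cdot a_e$ equals $\xi_j$ plus a function of $\xi_1,\dots,\xi_{j-1}$. Hence $d_j$ depends only on $\xi_1,\dots,\xi_j$ and has mean zero given $\xi_1,\dots,\xi_{j-1}$. The $d_j$ are thus martingale differences with sum $F$.

If a set $I$ of links is independent over $\F$, then the variables $\psi_e$, $e\in I$, are statistically independent with mean zero. By (\ref{rio}) their sum has norm at most $2\sqrt{(r-1)|I|}$. Lemma~\ref{two} partitions $E_j$ into two such sets, so $\|d_j\|_r^2\le8(r-1)|E_j|$. A second use of (\ref{rio}) gives
\[
\|F\|_r^2\le 8(r-1)^2\sum_j|E_j|=8(r-1)^2n .
\]
Substitute this in (\ref{mom}), and use $r!\ge(r/\mathrm{e})^r$ and $\sqrt8\,\mathrm{e}<8$. \eop

\noindent\emph{Proof of Theorem~\ref{main}}:
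We may assume $K\le\sqrt n/32$, since otherwise the bound exceeds one for $C\ge1024$. Generate $S$ in two stages: choose a uniform set $T$ of $2K$ links, and then a uniform $K$-subset $S$ of $T$. Put
\[
q=2K/n,\qquad \rho=8q\sqrt n=16K/\sqrt n\le1/2 .
\]
A fixed set of $r$ links lies in $T$ with probability at most $q^r$.

Let $D$ be the event that $T$ is dependent over $\F$. By Lemmas~\ref{tri} and~\ref{circ},
\begin{equation}\label{dep}
\Pr(D)\le\sum_{r\ge3}\nu_rq^r\le5nq^3+2\rho^4=O(K^4/n^2).
\end{equation}
Let $W$ count the links outside $T$ whose columns lie in the $\F$-span of $A_T$. Each belongs to a circuit whose other members are in $T$. Therefore
\begin{equation}\label{clos}
\E W\le\sum_{r\ge3}r\nu_rq^{r-1}\le15nq^2+\frac{10\rho^4}{q}=O(K^3/n).
\end{equation}

We now return to $\R$. Fix $T$ for which $D$ fails, so that $T$ is independent over $\R$. Let $X$ be the set of links outside $T$ in the real span of $A_T$. For $f\in X$ the set $T\cup\{f\}$ is dependent over $\R$, hence over $\F$. So $f$ is counted by $W$, and $|X|\le W$.

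Each $f\in X$ has a unique real expansion in the columns of $T$. Let $Z_f\subseteq T$ be its support. Then
\[
\Lambda\setminus S=\{f\in X: Z_f\subseteq S\}.
\]
The expansions of these links generate all null vectors supported in $\Lambda$. Thus $U$ is covered by the sets $Z_f\cup\{f\}$ with $Z_f\subseteq S$. Given $T$, this inclusion has probability at most $2^{-|Z_f|}$, so
\[
\E\big[\,|U|\bigm|T\,\big]\le\sum_{f\in X}(1+|Z_f|)\,2^{-|Z_f|}\le W .
\]
Markov's inequality gives $\Pr(|U|\ge u)\le\Pr(D)+\E W/u$. Since $uK\le K^2\le n$, both terms are $O(K^3/(un))$ by (\ref{dep}) and (\ref{clos}). The displayed estimates allow $C=5\cdot10^5$, which we have not tried to optimise. \eop

Some restriction on the routing is necessary. Unrestricted paths can realise all $2^m-1$ nonzero columns, and a sparsest solution then has at most $\log_2(n+1)$ lossy links. A limited amount of rejoining, however, still leaves a polynomial guarantee.

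\begin{corollary}\label{flutter}
Suppose, in place of consistency, that the links common to any two paths form at most $b\ge1$ subpaths. Then for $1\le u\le K$,
\[
\Pr(|U|\ge u)=O\big(b^{3/2}K^2/(u\sqrt n)\big).
\]
\end{corollary}

\pf In Lemma~\ref{two} each row now has at most $2b$ nonzero differences, so $2b$ independent sets suffice. Lemma~\ref{circ} becomes $\nu_r\le(8\sqrt{bn})^r$. Put $\rho=16K\sqrt{b/n}$. The claim is trivial if $\rho>1/2$. Otherwise, using the new bound for $r=3$ as well, we have $\Pr(D)\le2\rho^3$ and $\E W\le8\rho^3/q$. Conclude as before. \eop

\subsection{Non-uniqueness beyond the Thresholds}

The \emph{grid} has $M^2$ disjoint edges $(i,k)$, $1\le i,k\le M$, called crossings. Connectors join the head of $(i,k)$ to the tails of $(i,k+1)$ and $(i+1,k)$. One source has an access edge to the tail of each $(i,1)$ and probes the $M$ rows. A second source probes the $M$ columns in the same way.

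These $2M$ paths are consistent. They are unique shortest paths when crossings, connectors and access edges have weights $1/(2M)$, $1$ and $M$ respectively. The private edges of each path merge into one logical link, so $n=M^2+2M$. For $i\ne i'$ and $k\ne k'$ we have
\begin{equation}\label{rect}
a_{(i,k)}+a_{(i',k')}=a_{(i,k')}+a_{(i',k)} .
\end{equation}

\begin{theorem}\label{sharp}
Consider the grid as $M\to\infty$. If $K/n^{1/3}\to\infty$, the probability that $x$ is the unique sparsest solution tends to zero. If $K/n^{1/2}\to\infty$, every sparsest solution omits all but $o(K)$ hotspots.
\end{theorem}

\pf A sparsest solution has at most $m=2M$ lossy links, which proves the second claim.

For the first, suppose that $S$ contains a \emph{corner}, meaning three crossings $(i,k),(i,k'),(i',k)$. Use (\ref{rect}) to move loss from the last two onto $(i,k)$ and $(i',k')$ until one of them is lossless. The new solution has at most $K$ lossy links, so $x$ is not uniquely sparsest.

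It remains to show that a corner is likely. Adding hotspots preserves corners, so we may assume $K=o(M)$. Draw the hotspots one at a time and let $t=\lfloor K/2\rfloor$. Each of the first $t$ draws is a crossing in a new row and a new column with probability $1-O(t/M)$. By Markov's inequality, with probability $1-o(1)$ at least $t/2$ of them are. For large $t$ there are then at least $(t/2)(t/2-1)-t\ge t^2/5$ undrawn crossings in the row of one of these and the column of another. Drawing any of them creates a corner. The next $t$ draws miss them all with probability at most $\exp(-t^3/(5n))\to0$. \eop

\subsection{Recovering the Solution}

Call an integer vector $c$, indexed by paths, a \emph{relation} if $c^TA_S=0$. A relation clears every link $e$ with $c\cdot a_e\ne0$, and the links cleared by no relation are exactly the candidates. Relations can be recognised from the data, because $c\cdot y=0$ holds for a relation and almost surely fails for every other integer vector.

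We find them with the LLL algorithm \cite{lll}. Given a rational lattice of rank $d$, it returns in polynomial time a nonzero vector at most $2^{(d-1)/2}$ times as long as the shortest one. Our input is $K$, a rational $\eta>0$, and a rational vector $\hat y$ with $\|\hat y-y\|_\infty\le\eta$. Put $G=2^{K+1}(K+1)!$.

\smallskip
\noindent\textbf{SpanSparse Algorithm}\\
\emph{Start with $B=\emptyset$. For each path $j$ in turn, let $J=B\cup\{j\}$ and run LLL on the lattice $\{(c,\;c\cdot\hat y_J/\eta):c\in\mathbb Z^J\}$. If the returned vector has length at most $G$, record $c$; otherwise add $j$ to $B$. Output the links $e$ with $c\cdot a_e=0$ for every recorded $c$. Mark as uncertain those whose removal leaves the rank of the output unchanged.}

\begin{theorem}\label{exact}
There is an absolute constant $C'$ such that the following holds for $0<\delta<1$. If $\eta\le(\delta/\phi)\,2^{-C'K^2\log(2K)}$, then with probability at least $1-\delta$ SpanSparse returns $\Lambda$ and $U$ in time polynomial in its input length. Every loss outside $U$ can then be computed to within $K!\,\eta$.
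\end{theorem}

The theorem follows from four properties. The last three assume the event in the first.

\smallskip
\noindent\textbf{SpanSparse Properties:}

\noindent 1. \emph{With probability at least $1-\delta$, every nonzero $w\in\mathbb Z^S$ with $\|w\|_\infty\le(K+1)G$ has $|w\cdot x_S|>(K+2)G\eta$.}

\pf Fix $w$, and condition on all losses except one whose coefficient is nonzero. The inequality fails with probability at most $2(K+2)G\eta\phi$. There are at most $(2(K+1)G+1)^K$ choices of $w$, and $\log G=O(K\log(2K))$.

\smallskip
\noindent 2. \emph{If $|J|\le K+1$, any recorded $c$ is a nonzero relation.}

\pf We have $c\neq0$, $\|c\|_\infty\le G$ and $|c\cdot\hat y|\le G\eta$. Hence $|c\cdot y|\le(K+2)G\eta$. The vector $w=c^TA_S$ has entries of size at most $(K+1)G$ and satisfies $w\cdot x_S=c\cdot y$. By Property 1, $w=0$.

\smallskip
\noindent 3. \emph{If $|J|\le K+1$ and the rows $J$ of $A_S$ are dependent, some $c$ is recorded.}

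\pf Cramer's rule gives a nonzero relation on $J$ with entries of size at most $K!$. Its lattice vector has length at most $2(K+1)!$. LLL returns a vector of length at most $2^{K/2}\cdot2(K+1)!\le G$.

\smallskip
\noindent 4. \emph{The output is correct.}

\pf By Properties 2 and 3 and induction, $B$ is always a basis of the rows of $A_S$ processed so far. In particular $|B|\le K$. Each path $j$ outside the final $B$ yields a relation supported on $B\cup\{j\}$ with $c_j\ne0$. These $m-\dim V$ relations are independent, so they span $V^\perp$. The output is therefore $\Lambda$, and the marked links form $U$.

To obtain the losses, choose a column basis of $A_\Lambda$, and rows on which it is a nonsingular square matrix. The basis contains every $s\in\Lambda\setminus U$, and the coefficient of $a_s$ in $y$ is $x_s$. The inverse matrix has entries of size at most $(K-1)!$, so solving with $\hat y$ gives error at most $K!\,\eta$. \eop

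\section{The Noisy Problem}\label{noise}

Probing gives far less precision than Theorem~\ref{exact} requires. Let $h$ be the largest number of links on a path, so that $Kh/n$ is the expected number of hotspots on a longest path. We show that polynomial precision suffices when this number is polynomially small, and can be inadequate when it is large.

\subsection{Recovery from Short Relations}

As before, assume $\|\hat y-y\|_\infty\le\eta$. The errors are otherwise arbitrary, so they may include a small background loss on the other links. Fix an integer $L\ge1$ and put $\tau=L\cdot L!\,\eta$. Call an integer vector \emph{short} if it has at most $L$ nonzero entries, each of size at most $L!$. There are at most $(3mL!)^L$ short vectors.

\smallskip
\noindent\textbf{SpanSparse$^+$ Algorithm}\\
\emph{Record every short $c$ with $|c\cdot\hat y|\le\tau$. Form the output and mark its uncertain links as in SpanSparse. For each unmarked output link $s$, find a short $c$ with $c\cdot a_s\ne0$ that is orthogonal to all other output columns. Estimate $x_s$ by $(c\cdot\hat y)/(c\cdot a_s)$.}

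\begin{theorem}\label{noisy}
SpanSparse$^+$ returns $\Lambda$, $U$, and every loss outside $U$ to within $\tau$, except with probability at most
\[
4\tau\phi\,(6K^2L!)^L+n\,(3Kh/n)^L .
\]
\end{theorem}

\noindent\textbf{SpanSparse$^+$ Properties:}

\noindent 1. \emph{Except with probability $4\tau\phi(6K^2L!)^L$, the recorded vectors are exactly the short relations.}

\pf Every short $c$ has $|c\cdot\hat y-c\cdot y|\le\tau$, so all short relations are recorded. If $w=c^TA_S\ne0$, then $c$ can be recorded only when $|w\cdot x_S|\le2\tau$. Given $S$, this has probability at most $4\tau\phi$. By (F3), short vectors give at most $(2K^2\cdot3L!)^L$ different $w$.

\smallskip
\noindent 2. \emph{Except with probability $n(3Kh/n)^L$, the following holds for every link $f$ with $a_f$ outside the span of $A_{S\setminus\{f\}}$. There is a short $c$ with $c\cdot a_f\ne0$ and $c^TA_{S\setminus\{f\}}=0$.}

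\pf Fix $f$. We grow a set $R$ of paths, starting from $\emptyset$, and let $Z$ be the set of hotspots other than $f$ on those paths. Repeat the following step as long as $a_f$, restricted to the rows $R$, lies in the span of the restricted columns $Z$. Add to $R$ the first path whose row raises the rank of the submatrix with rows $R$ and columns $Z\cup\{f\}$. Then inspect its uninspected links other than $f$, in a fixed order, and add the hotspots among them to $Z$. If no path raises the rank, halt.

In that last event the restricted columns have the same dependencies as the full columns. Then $a_f$ is in the span of $A_Z$ and there is nothing to prove.

Throughout, the submatrix has rank $|R|$. Suppose the loop condition fails at some stage with $|R|\le L$. The restricted columns $Z$ then have rank $|R|-1$. Cramer's rule gives an integer vector $c$ on $R$, with entries of size at most $(L-1)!$, orthogonal to them but not to $a_f$. No further hotspots lie on the paths $R$, so this $c$ is as required.

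Otherwise the loop condition still holds when $|R|=L$. The restricted columns $Z$ then have rank $L$, so at least $L$ hotspots have been found in at most $Lh$ inspections. The procedure is determined by the inspection results. Its first $L$ hotspots are therefore determined by their positions in the sequence of inspections, which leaves at most $\binom{Lh}{L}\le(3h)^L$ possible sets. Each lies in $S$ with probability at most $(K/n)^L$. Sum over these sets and over $f$.

\smallskip
\noindent 3. \emph{If the conclusions of Properties 1 and 2 hold, the output is correct.}

\pf No candidate is cleared by a relation, and every other link is cleared by a short one. The output is thus $\Lambda$. Let $s\in\Lambda\setminus U$. The columns of $S\setminus\{s\}$ span those of $\Lambda\setminus\{s\}$ and do not span $a_s$. Property 2 therefore supplies the vector that the algorithm seeks. For any such $c$ we have $c\cdot y=(c\cdot a_s)x_s$ with $|c\cdot a_s|\ge1$, so the error is at most $\tau$. This proves Theorem~\ref{noisy}. \eop

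\begin{corollary}\label{probes}
Fix $0<\varepsilon<1$, let $L=\lceil3/\varepsilon\rceil$, and suppose $Kh\le n^{1-\varepsilon}$. For $0<\delta<1$,
\[
N=O_\varepsilon\big((\phi/\delta)^2K^{4L}\log n\big)
\]
independent probes per path suffice to compute $\Lambda$ and $U$ in $n^{O(1/\varepsilon)}$ arithmetic operations, with probability $1-\delta-O_\varepsilon(1/n)$. If also $K=o(n^{1/3})$, the output is exactly $S$ with probability $1-\delta-o(1)$.
\end{corollary}

\pf Choose $\eta=\Theta_\varepsilon(\delta/(\phi K^{2L}))$ so that the first term in Theorem~\ref{noisy} is at most $\delta$. The second is $O_\varepsilon(n^{-2})$. The probability that some path has $L$ or more hotspots is at most $m(Kh/n)^L\le1/n$. Otherwise every path delivers a probe with probability at least $\exp(-L)$. By Hoeffding's inequality and $m\le n^2$, $O_\varepsilon(\eta^{-2}\log n)$ probes per path then estimate every $y_j$ to within $\eta$, except with probability $1/n$. The final claim follows from Theorem~\ref{main}. \eop

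\subsection{The Cost of Long Paths}

For $2\le h\le n/2$, define the \emph{comb} as follows. A spine path has links $e_1,\dots,e_h$. For each $t$, a tooth path crosses a private link $f_t$ and then $e_t$. Each of the other $n-2h$ links is a path by itself. This routing is consistent, and its longest path has $h$ links.

\begin{theorem}\label{comb}
Suppose $K=o(n)$ and $\mu=Kh/n\to\infty$. On the comb, any procedure using $N$ independent probes per path finds $S$ with probability at most $(N+1)2^{-\mu}+o(1)$.
\end{theorem}

\pf The number of hotspots on the teeth is hypergeometric, with mean $2\mu$ and variance at most $2\mu$. The expected number that share a tooth with another is at most $2h(K/n)^2=o(\mu)$. So with probability $1-o(1)$, the number $k$ of teeth with exactly one hotspot is at least $\mu$.

Reveal these $k$ teeth, the loss on each, and all other hotspots with their losses. What remains is a choice between $e_t$ and $f_t$ on each of the $k$ teeth, and the $2^k$ possibilities are equally likely. Only the spine's loss depends on this choice. The number of probes lost on the spine is a sufficient statistic and takes $N+1$ values. With the other observations and its random bits fixed, a procedure can therefore output at most $N+1$ of the possibilities. It succeeds with probability at most $(N+1)2^{-k}$. \eop

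The same count applies, with $N=K/\eta$, when the spine's loss is rounded down to a multiple of $\eta$. Taking $h=\lfloor n/2\rfloor$ shows that Theorem~\ref{exact} cannot hold with $o(K)$ bits. On the comb, localisation is a subset sum problem: the teeth give the hotspot losses, and the spine gives the sum of an unknown subset of them.

\section{Comparisons}\label{comp}

On a tree the minimum $\ell_1$ solution is unique and sparsest \cite{av}. On the grid, every nonnegative solution $z$ has $\|z\|_1\ge\frac12\sum_jy_j$, with equality whenever $z$ is supported on crossings. Two random hotspots are crossings in different rows and columns with probability $1-o(1)$. Equation (\ref{rect}) then gives a whole segment of $\ell_1$ minimisers. Thus $\ell_1$ minimisation fails to single out $x$ already at $K=2$, whereas sparsity succeeds for all $K=o(n^{1/3})$.

The same example defeats the binary approach of \cite{duffield}, since the two diagonals of a rectangle make the same four paths lossy. It also shows why the loss values must vary: if the two hotspots have equal loss, the other diagonal is a second sparsest solution. With continuous values, equal losses on a row and a column reveal that they share a hotspot. This is the simplest kind of relation used by our algorithms.

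\section{Conclusion}

For randomly placed hotspots, consistent routing alone makes sparsity a sound principle. With high probability the sparsest solution is exactly right for $K=o(n^{1/3})$ and almost right for $K=o(n^{1/2})$, and neither range can be improved over this class of networks. The proof rests on two facts about routing matrices over $\F$: they have at most $5n$ circuits of size three, and at most $(8\sqrt n)^r$ of size $r$.

These guarantees are asymptotic, and our constants and the exponent of the noisy algorithm are large. The probe complexity for $Kh/n$ between $n^{-o(1)}$ and $\log n$ remains open. So do the thresholds for shortest paths with asymmetric weights, where two routes can meet many times in opposite orders and only Corollary~\ref{flutter} applies.

\end{document}
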